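# A Short, Self-Contained Proof of Asymptotic False Discovery Rate Control for the PC$_{\rm fdr}^+$ Algorithm

Claude

*Autonomous unpublished manuscript*

The PC$_{\rm fdr}^+$ algorithm of Liu, Li, Wang, and McKeown learns the edges of a network from data and prior knowledge. Its main guarantee is that the false discovery rate (FDR) is asymptotically at most a chosen level. The guarantee assumes a faithful Bayesian network on a fixed vertex set, valid and consistent tests, and prior knowledge that excludes no true edge. It also needs either positive regression dependence or the harmonic correction of the level. We give a short proof that covers both options and cites no theorem on multiple testing. One counting inequality for the algorithm's own output replaces the comparison lemmas and limit calculations of the original proof. The argument also gives a bound at every sample size. An example shows that the guarantee fails for the heuristic modification of the algorithm.

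## 1. Introduction

When a graphical model is fitted to brain imaging data, each edge is read as a finding about two regions. It is therefore natural to control the false discovery rate (FDR) [1], the expected fraction of reported edges that are spurious.

The PC algorithm [2] starts from a dense graph and removes edges by testing conditional independence. Li and Wang [3] placed the step-up FDR procedure [1, 4] inside its search loop. Liu et al. [5] then allowed the user to impose or exclude edges in advance and called the result the PC$_{\rm fdr}^+$ algorithm. Under the assumptions recalled in Section 2.2.2, they showed that it asymptotically keeps every tested true edge (their Theorem 2) and controls the FDR (their Theorem 3, the main result).

Their proof builds a virtual algorithm that runs on a mixture of computed and hypothetical $p$ values. It shows that the real output lies inside the virtual output with probability tending to one, and it compares the two FDRs through a chain of limits of conditional expectations. Three lemmas are imported from [3], and the FDR of the virtual algorithm is bounded by the theorems of Benjamini and Yekutieli [4].

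Several related guarantees concern other algorithms. Tsamardinos and Brown [6], Armen and Tsamardinos [7], and Strobl et al. [8] apply an FDR procedure after the search to the largest $p$ value of each edge. Bortolato and Roma [9] use e-values instead, and require that a fixed separating set be tested for every nonadjacent pair. Jahn et al. [10] test a list of statements chosen beforehand, and add to their bound the probability that the preliminary step fails. In the PC$_{\rm fdr}^+$ algorithm, by contrast, the FDR procedure steers the search, and an edge may be removed before its separating set is reached.

This paper proves both theorems of [5] directly. Suppose that all $F$ tested true edges survive and that $R\geq1$ tested edges survive in total. We show that the fraction of false edges satisfies

$$1-\frac FR\leq W_R, \tag{1}$$

where $kW_k$ is the number of false edges whose separating test passes the $k$th step-up threshold. One telescoping sum for each version of the FDR procedure then finishes the proof.

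The use of one separating set per false edge, and the expression $1-F/R$, come from [5]. That a discovery must pass a threshold proportional to the number of discoveries is the self-consistency property of Blanchard and Roquain [11]. The telescoping sums go back to [4, 11, 12] and are presented concisely by Wang [13]; we carry them out in full. Our contribution is to connect them to the adaptive search through (1), so that the mixed $p$ value vector, the comparison of rejection sets, and the limit calculations are no longer needed.

## 2. Materials and Methods

### 2.1. Preliminaries

Let a distribution be faithful to a directed acyclic graph (DAG) on a vertex set $V$, meaning that its conditional independences are exactly those that the DAG entails. Let $G_{\rm true}$ be the undirected skeleton of the DAG, with edge set $E_{\rm true}$. We write $a\sim b$ for an undirected edge and ${\rm adj}(a,G)$ for the neighbors of $a$ in $G$. The following fact is standard [2].

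**Proposition 1.** *Vertices adjacent in $G_{\rm true}$ are dependent given any set of other vertices. Two nonadjacent vertices can be named $a$ and $b$ so that $a\perp b\mid C$ for some $C\subseteq{\rm adj}(a,G_{\rm true})$.*

The first claim holds because a DAG entails no independence between adjacent vertices. For the second, acyclicity lets us choose the names so that $b$ is not a descendant of $a$. Take $C$ to be the parents of $a$. In a Bayesian network, a vertex is independent of its other nondescendants given its parents [14].

### 2.2. False Discovery Rate Control with Prior Knowledge

#### 2.2.1. PC$_{\rm fdr}^+$ Algorithm

The user fixes a level $q\in(0,1)$ and two disjoint edge sets: $E_{\rm must}$, which is imposed, and $E_{\rm test}$, which is tested. Let $H=|E_{\rm test}|$. We take $H\geq1$, since otherwise there is nothing to prove. Put

$$h=1+\frac12+\cdots+\frac1H,\qquad H^*\in\{H,\ Hh\},\qquad c=\frac q{H^*}. \tag{2}$$

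The $p$ value for the hypothesis $a\perp b\mid C$, from a sample of size $m$, is denoted by $p_{a\perp b|C}$. It is defined whether or not the algorithm computes it. Algorithms 1 and 2 restate the method of [5].

> **Algorithm 1: The PC$_{\rm fdr}^+$ algorithm.**
>
> Start with the graph $G$ whose edges are $E_{\rm must}\cup E_{\rm test}$. Store the value $p_e^{\max}=-1$ for each $e\in E_{\rm test}$. Call an ordered pair $(a,b)$ *active* while $a\sim b$ belongs to both $E_{\rm test}$ and $G$. For depth $d=0,1,2,\ldots$, do the following.
>
> 1. Visit each active pair $(a,b)$. As long as it stays active, go through the sets $C\subseteq{\rm adj}(a,G)\setminus\{b\}$ with $|C|=d$:
>    - Compute $p_{a\perp b|C}$. If it exceeds $p^{\max}_{a\sim b}$, store it as the new $p^{\max}_{a\sim b}$.
>    - If a value was just stored and no stored value is still $-1$, call Algorithm 2. Remove from $G$ the edges of $E_{\rm test}$ that it does not select.
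> 2. If every active pair has $|{\rm adj}(a,G)\setminus\{b\}|\leq d$, stop and return the edge set $E_{\rm stop}$ of $G$.

> **Algorithm 2: The step-up procedure [1, 4].**
>
> Sort all $H$ stored values, including those of removed edges, as $p_{(1)}\leq\cdots\leq p_{(H)}$. Let $i$ be the largest index with $p_{(i)}\leq ci$, or $0$ if there is none. Select the edges holding the $i$ smallest values.

The heuristic modification in [5], the PC$_{{\rm fdr}*}^+$ algorithm, discards the stored values of removed edges. Each call then recomputes (2) with the number of remaining values in place of $H$. Below, $H$ and $c$ always denote the initial values.

#### 2.2.2. Asymptotic Performance

We use the four assumptions of [5].

- **(A1)** The distribution is faithful to a DAG with skeleton $G_{\rm true}$.
- **(A2)** The vertex set does not change with $m$.
- **(A3)** If $a$ and $b$ are dependent given $C$, then $\Pr(p_{a\perp b|C}\leq t)\to1$ as $m\to\infty$, for each fixed $t>0$.
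- **(A4)** $E_{\rm true}\subseteq E_{\rm must}\cup E_{\rm test}$.

In particular, $E_{\rm must}$ may contain false edges. Write

$$E'_{\rm true}=E_{\rm true}\cap E_{\rm test},\qquad E'_{\rm stop}=E_{\rm stop}\cap E_{\rm test},\qquad N=E_{\rm test}\setminus E_{\rm true}.$$

For each $e\in N$, fix any naming $a,b$ of its endpoints and any set $C_e$ as in Proposition 1, and put $u_e=p_{a\perp b|C_e}$.

Two further conditions come with the use of Algorithm 2, and we spell them out.

- **(S1)** The $p$ values are valid: $\Pr(u_e\leq t)\leq t$ for $e\in N$ and $t\in[0,1]$.
- **(S2)** The choice of $H^*$ suits the dependence. Either (i) $H^*=Hh$ and the dependence is arbitrary, or (ii) $H^*=H$ and $u=(u_e)_{e\in N}$ is positively regression dependent.

Positive regression dependence means that $\Pr(u\in D\mid u_e\leq t)$ is nondecreasing in $t$, where defined, for every $e\in N$ and every increasing Borel set $D$. A set is increasing if raising coordinates never leads out of it. The definition in [4] conditions on $u_e=t$ and implies this one by averaging. Independent $p$ values satisfy it.

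These conditions add nothing to the setting of [5]. The proof there takes each $u_e$ to be exactly uniform. It also chooses $H^*$ according to the dependence, so that [4] applies to a vector that contains $u$. Section 3.1 shows that some dependence condition is necessary when $H^*=H$.

Both theorems involve the error term

$$\delta_m=\sum_{(a,b):\ a\sim b\in E'_{\rm true}}\ \ \sum_{C\subseteq V\setminus\{a,b\}}\Pr\left(p_{a\perp b|C}>c\right). \tag{3}$$

We number them as in [5]. The first concerns detection power.

**Theorem 2.** *Under (A1)–(A3), $\delta_m\to0$, and both the PC$_{\rm fdr}^+$ algorithm and its heuristic modification satisfy*

$$\Pr\left(E'_{\rm true}\subseteq E'_{\rm stop}\right)\geq1-\delta_m. \tag{4}$$

The second is the main theorem. Let $Q=|E'_{\rm stop}\setminus E'_{\rm true}|/|E'_{\rm stop}|$, with $Q=0$ when $E'_{\rm stop}$ is empty, so that ${\rm FDR}=\mathbb E[Q]$.

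**Theorem 3.** *Under (A1)–(A4), with $p$ values and $H^*$ as in (S1) and (S2), the PC$_{\rm fdr}^+$ algorithm satisfies*

$${\rm FDR}\leq\frac{|N|}{H}\,q+\delta_m \tag{5}$$

*at every sample size. In particular, $\limsup_{m\to\infty}{\rm FDR}\leq q$.*

Appendix A contains the complete proofs.

#### 2.2.3. Miscellaneous Discussions

The next two remarks extend Theorem 3 and are not needed for its proof.

Likelihood ratio tests are often valid only in the limit, in the sense that $\limsup_m\Pr(u_e\leq t)\leq t$. The proof uses (S1) only at the thresholds $c,2c,\ldots,Hc$. Without (S1), it gives (5) with the first term multiplied by $\max_{e,k}\Pr(u_e\leq ck)/(ck)$. The asymptotic conclusion therefore holds for these tests too.

One might also replace (S2) by the bare assumption that Algorithm 2 controls the FDR on the virtual vector of [5]. That vector has the entries $u_e$ on $N$ and the final stored values on $E'_{\rm true}$. Outside an event of probability at most $\delta_m$, the latter are all at most $c$. In the notation of Appendix A, exactly $F+kW_k$ entries are then at most $ck$, so the false fraction selected from that vector is $W_K$. Inequality (A.3), which uses no dependence assumption, now gives ${\rm FDR}\leq q+\delta_m$.

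## 3. Examples

Two exact calculations mark the limits of Theorem 3. In both, $E_{\rm test}$ consists of two false edges, so the FDR is the probability that at least one survives.

### 3.1. The Dependence Condition

This construction is of the kind used for Hommel's inequality [15]. Take four independent variables, let $E_{\rm must}$ be empty, and test two disjoint pairs, with $H^*=2$ and $q=1/2$. The algorithm stops after depth $0$. Use artificial tests, symmetric in the two endpoints, for which $u_1$ is uniform and $u_2=(3/4-u_1)\bmod1$.

Then (A1)–(A4) and (S1) hold, with (A3) vacuous. Whenever $u_1\leq3/4$, either one value is at most $1/4$ or both are at most $1/2$, so an edge survives. The FDR is thus at least $3/4>q$ for every $m$.

### 3.2. The Heuristic Modification

Liu et al. [5] left open whether Theorem 3 extends to the PC$_{{\rm fdr}*}^+$ algorithm. It does not. As in a related example of [9], the cause is that the family of hypotheses shrinks in response to the data.

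Take independent, identically distributed observations of two independent linear Gaussian chains $a_j\to x_j\to b_j$, $j=1,2$, with unit coefficients and unit noise variances. Impose the four true edges. Test $a_1\sim b_1$ and $a_2\sim b_2$, in this order, with exact partial-correlation tests. The values $u_j=p_{a_j\perp b_j|\{x_j\}}$ are independent and uniform. All assumptions hold for either choice of $H^*$, with $c=q/2$ or $c=q/3$.

With probability tending to one, both $p$ values at depth $0$ are at most $c$. An edge then survives in exactly three disjoint cases:

1. $u_1\leq c$.
2. $c<u_1\leq2c$ and $u_2\leq2c$.
3. $u_1>2c$ and $u_2\leq q$. Here the first value has been discarded, so the second is tested alone at level $q$.

Consequently,

$$\lim_{m\to\infty}{\rm FDR}=c+2c^2+(1-2c)q=q+c(1+2c-2q), \tag{6}$$

which exceeds $q$ whenever $q\leq1/2$. At $q=0.05$, the limit is about $0.074$ without the harmonic correction and $0.066$ with it.

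## 4. Discussion

The proof of Theorem 3 rests on two facts about the search. A surviving edge has passed all its tests at the final threshold. If no true edge is lost, one of the tests passed by a surviving false edge is its separating test. Together these facts give (1). Nothing needs to be known about which tests a removed false edge received, and this is why the comparison lemma of [3, 5] can be dropped.

With the harmonic correction, (1) is used as it stands. Without it, self-consistency and positive dependence among the null $p$ values alone can lose a factor of order $\log(1/q)$, as Su [16] showed. The proof avoids this loss because the left side of (1) is nondecreasing in $R$, so $R$ may be replaced by the largest solution $K$ of the same inequality. This integer is all that remains of the virtual algorithm. It corresponds to setting the nonnull $p$ values to zero, as in the Dirac-uniform configurations of [12]. Since $K$ depends only on $u$, no dependence assumption is needed on the adaptively computed values of the true edges.

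## Appendix

### A. Proof of Theorems

The proofs use the following notation.

- $F=|E'_{\rm true}|$: the number of tested true edges.
- $R=|E'_{\rm stop}|$: the number of tested edges that survive.
- $\mathcal A$: the event $E'_{\rm true}\subseteq E'_{\rm stop}$.
- $W_k=\frac1k\,|\{e\in N:u_e\leq ck\}|$, for $1\leq k\leq H$.

Because the index $i$ in Algorithm 2 is maximal,

$$\text{the } i \text{ selected values are at most } ci,\ \text{ and all others exceed } c(i+1). \tag{A.1}$$

*Proof of Theorem 2.* By (A.1), an edge is removed only if one of its $p$ values exceeds $c$. The same holds for the heuristic modification, since a shorter list only increases $q/H^*$. The union bound gives (4). Each term of (3) tends to zero by Proposition 1 and (A3), and the number of terms is fixed by (A2). $\square$

**Lemma A.1.** *When the PC$_{\rm fdr}^+$ algorithm stops, every edge $e\in E'_{\rm stop}$ has $p_e^{\max}\leq cR$.*

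*Proof.* Algorithm 2 is first called at depth $0$ and is called again after every later change of a stored value, so its last call sees the final values. Stored values only rise, so the index $i$ only falls. By (A.1), each selected set is therefore contained in the previous one. Hence $E'_{\rm stop}$ is the last selected set, the last index is $i=R$, and (A.1) gives the claim. $\square$

*Proof of Theorem 3.* Suppose that $\mathcal A$ occurs and $R\geq1$. By (A4), $G$ contains $G_{\rm true}$ throughout the run. If a false edge $e=a\sim b$ in $N$ survives, then $(a,b)$ is always active and $C_e\subseteq{\rm adj}(a,G)\setminus\{b\}$ at all times. The algorithm thus reaches depth $|C_e|$ and computes $u_e$, so $u_e\leq cR$ by Lemma A.1. There are $R-F$ such edges, and therefore

$$Q=1-\frac FR\leq W_R. \tag{A.2}$$

We have $Q=0$ when $R=0$, and $Q\leq1$ always. By Theorem 2, it now suffices to bound $Q$ in (A.2) by a nonnegative random variable whose mean is at most $q|N|/H$.

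*Case (i): $H^*=Hh$.* The count $kW_k$ is nondecreasing in $k$, so $W_k-W_{k+1}\leq W_k/(k+1)$. Summing over $R\leq k<H$, and adding the nonnegative terms with $k<R$, gives

$$Q\leq W_R\leq W_H+\sum_{k=1}^{H-1}\frac{W_k}{k+1}.$$

By (S1), $\mathbb E[W_k]\leq c|N|$ for every $k$. The right side thus has mean at most $c|N|h=q|N|/H$.

*Case (ii): $H^*=H$.* Let $K$ be the largest $k\in\{1,\ldots,H\}$ with $1-F/k\leq W_k$, or $1$ if there is none. Whenever (A.2) holds, $R$ is such a $k$, so

$$Q=1-\frac FR\leq1-\frac FK\leq W_K. \tag{A.3}$$

Raising coordinates of $u$ can only lower each $W_k$, and hence $K$. Thus $\{K\leq k\}$ is an increasing event in $u$.

Fix $e\in N$ and write $P_k=\Pr(\,\cdot\mid u_e\leq ck)$, taken to be zero if the conditioning event has probability zero. By (S2), $P_k(K\leq k-1)\geq P_{k-1}(K\leq k-1)$. Together with (S1), this gives

$$
\begin{aligned}
\mathbb E\left[\frac{\mathbf 1\{u_e\leq cK\}}{K}\right]
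&=\sum_{k=1}^H\frac{\Pr(u_e\leq ck)}{k}\,P_k(K=k)\\
&\leq c\sum_{k=1}^H\bigl[P_k(K\leq k)-P_{k-1}(K\leq k-1)\bigr]\leq c.
\end{aligned}
$$

Summing over $e\in N$ yields $\mathbb E[W_K]\leq c|N|=q|N|/H$. $\square$
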